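\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The exact order of the accelerated forward-backward method]{How much faster than $1/k^2$? The exact order of Nesterov's accelerated forward-backward method on a given problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convex optimization, Nesterov method, FISTA, Moreau envelope}

\begin{abstract}
When its damping parameter $\alpha$ exceeds $3$, the accelerated forward-backward method minimizes every solvable convex problem at the rate $o(k^{-2})$, and no smaller bound is common to all problems. We determine what this $o(k^{-2})$ is on a given problem. To a convex objective we attach an explicit function $\Omega$, which compares its values with its slopes. On any set of initial points that is preserved by the method and by proximal steps, the largest error after $k$ iterations is at least $\Omega(k)$, and at most a constant times $\max_{j\le k}((j+1)/k)^r\Omega(j)$, for each $0<r<2\alpha/3$. The constant depends only on $\alpha$ and $r$, and the range of $r$ is optimal. No growth condition is assumed, and minimizers need not exist. As a consequence, we characterize the problems on which the $o(k^{-2})$ rate is uniform with respect to the initial point. The proof uses an energy built on a Moreau envelope whose parameter grows like $k^2$.
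\end{abstract}

\maketitle

\section*{Introduction}

We are concerned with the minimization of
$$\Theta=\Psi+\Phi$$
over a real Hilbert space $\mathcal H$. The function $\Psi:\mathcal H\to\R\cup\{+\infty\}$ is proper, lower-semicontinuous and convex, while $\Phi:\mathcal H\to\R$ is convex and has an $L$-Lipschitz continuous gradient. We suppose that $\Theta$ is bounded from below, and write $\theta=\Theta-\inf\Theta$ and $S=\argmin\Theta$. The {\it accelerated forward-backward} method, which goes back to Nesterov \cite{Nes} and to Beck and Teboulle \cite{BT}, starts from $x_0=x_1$ and computes, for $k\ge1$,
\begin{equation}\label{E:algo}
\left\{
\begin{array}{rcl}
y_k&=&x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})\\
\rule{0pt}{16pt}
x_{k+1}&=&\prox_{s\Psi}\big(y_k-s\nabla\Phi(y_k)\big).
\end{array}\right.
\end{equation}
We measure the function values and the velocities together, by means of
$$W_k=\theta(x_k)+\frac1{2s}\|x_k-x_{k-1}\|^2.$$

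Suppose that $S\neq\emptyset$ and $0<s<1/L$. For $\alpha\ge3$, one has $\theta(x_k)=\mathcal O(k^{-2})$, and the iterates converge weakly. See \cite{CD,SBC,ACPR} and, for the convergence when $\alpha=3$, \cite{JR,BFN}. Attouch and Peypouquet \cite[Theorem 1]{AP} proved that
\begin{equation}\label{E:AP}
W_k=o(k^{-2})\qquad\hbox{whenever }\alpha>3.
\end{equation}
Their result does not say how fast $k^2W_k$ vanishes, nor how this depends on the problem and on the initial point. No answer can be common to all problems: Yang et al.\ \cite{Yang} have shown that, given any nondecreasing $G_k\to\infty$, the sequence $k^2G_k\theta(x_k)$ is unbounded for some smooth convex function on $\R$.

Faster rates have been obtained for special classes of objectives. For quadratic ones, spectral theory gives both rates and converse results \cite{BDES,Kin}. Beyond that case, one usually imposes growth or flatness conditions of power type \cite{ADR,AADR}. The work closest to ours is that of Aujol, Dossal, Labarri\`ere and Rondepierre \cite{ADLR}. They prove that $W_k=\mathcal O(k^{-2p/(p-2)})$ when $\Theta$ is coercive, $\theta\ge c\dist(\cdot,S)^p$ near $S$ with $p>2$, $s=1/L$ and $\alpha>5+8/(p-2)$. Some functions in that class attain this rate \cite{Yang}.

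Our aim is to estimate the error from above {\it and from below} for an arbitrary convex objective. Let us say that a nonempty set $B\subset\mathcal H$ is {\it stable} if $\theta$ is bounded on $B$, if $\prox_{\tau\Theta}(B)\subset B$ for all $\tau>0$, and if the iterates of \eqref{E:algo} remain in $B$ whenever $x_1\in B$. As we shall see, every nonempty sublevel set of $\Theta$ is stable. If $\alpha\ge3$ and $x^*\in S$, so are the bounded sets
\begin{equation}\label{E:BR}
B_R=\{x\in\mathcal H:\ 2s\,\theta(x)+\|x-x^*\|^2\le R^2\},\qquad R>0,
\end{equation}
which cover the domain of $\Theta$. Given a stable set $B$, we define
\begin{equation}\label{E:Omega}
\Omega(t)=\sup\big\{\theta(x)-st^2\|\xi\|^2:\ x\in B,\ \xi\in\partial\Theta(x)\big\},\qquad t\ge0.
\end{equation}
Thus, $\Omega(t)$ is the amount by which the Polyak-\L ojasiewicz inequality with constant $st^2$ fails on $B$. The definition is analogous to that of the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}. Our main result is the following:

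\begin{Theorem}\label{T:main}
Let $\Psi$ and $\Phi$ be as above, with $\inf\Theta>-\infty$, and let $\alpha>0$ and $0<s\le1/L$.
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on $\alpha$, such that every sequence generated by \eqref{E:algo} satisfies, for all $k\ge2$,
$$W_k\le\frac{C}{k^{2\alpha/3}}\Big(W_2+\sum_{j=2}^kj^{2\alpha/3-1}m_j\Big),\qquad\hbox{where}\quad m_j=\min_{u\in\mathcal H}\Big\{\theta(u)+\frac{\|x_j-u\|^2}{2sj^2}\Big\}.$$
\item[(ii)] Let $0<r<2\alpha/3$. There is a constant $C$, depending only on $\alpha$ and $r$, such that, for every stable set $B$ and all $k\ge2$,
$$\Omega(k)\ \le\ \sup_{x_1\in B}\theta(x_k)\ \le\ \sup_{x_1\in B}W_k\ \le\ C\max_{0\le j\le k}\Big(\frac{j+1}{k}\Big)^r\Omega(j).$$
\end{itemize}
\end{Theorem}

Part (i) is a quantitative statement that contains \eqref{E:AP} (see Remark \ref{R:AP}). Part (ii) identifies the rate. If $\Omega(k)$ is comparable to a sequence $\varphi_k>0$ with $k^r\varphi_k$ nondecreasing, then the largest error on $B$ is {\it exactly of order} $\Omega(k)$. The condition $\alpha>3$ is what allows one to take $r>2$, and so to reach orders below $k^{-2}$.

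For every $\alpha>3$, we obtain, for instance, the exact order $k^{-2}(\ln k)^{-4}$ for a function equal to $e^{-1/\|x\|}$ near its minimizer, and the exact order $k^{-2}$ for logistic regression with separable data, where $S=\emptyset$. We also give a necessary and sufficient condition for \eqref{E:AP} to hold uniformly on $B$. It is satisfied on $B_R$ by every solvable problem in finite dimension, and also by some problems without solutions (Corollary \ref{C:uniform}). Next, we show that $\sqrt{W_k}$ has a uniform summable bound if, and only if, a Kurdyka-\L ojasiewicz inequality holds (Theorem \ref{T:length}).

The exponent $2\alpha/3$, and the weighted energies that produce it, are known from the strongly convex case \cite{ACPR} and from the case $\alpha<3$ \cite{ACR,AAD}. These energies involve a reference point, which is either a fixed minimizer or, in \cite{ADLR}, the projection of $x_k$ onto $S$. Here, the reference point is $\prox_{sk^2\Theta}(x_k)$. With this choice, no assumption on $S$, or on the growth of $\Theta$, is needed.

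The two bounds in (ii) need not match when $\Omega$ decays like $k^{-2\alpha/3}$ or faster. We end the paper by showing that this is unavoidable: the upper bound is false for $r\ge2\alpha/3$, even with a constant depending on the problem (Theorem \ref{T:optimal}).

\section{Main results}

The hypotheses of Theorem \ref{T:main} are in force in the whole section. Replacing $(\Phi,\Psi,s)$ by $(s\Phi,s\Psi,1)$ preserves the iterates and the stable sets, and multiplies $\theta$, $W_k$, $m_k$ and $\Omega$ by $s$. In the proofs, we may therefore assume that
$$s=1,\qquad L\le1,\qquad\inf\Theta=0.$$
We write
$$\lambda=\frac{2\alpha}3,\qquad n_k=k+\alpha-1,\qquad\beta_k=\frac{k-1}{n_k}=1-\frac{\alpha}{n_k},$$
and $v_k=x_k-x_{k-1}$, $d_k=\frac12\|v_k\|^2$, $\theta_k=\Theta(x_k)$, so that $W_k=\theta_k+d_k$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for large $k$. The standard properties of subdifferentials and proximal maps that we use can be found in \cite{BC}.

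\subsection{Some preliminary estimations}

Our starting point is the descent inequality for a forward-backward step \cite[Lemma 2.3]{BT}:
\begin{equation}\label{E:descent}
\theta_{k+1}+\tfrac12\|x_{k+1}-u\|^2\le\Theta(u)+\tfrac12\|y_k-u\|^2\qquad\hbox{for all }u\in\mathcal H,\ k\ge1.
\end{equation}
The choice $u=x_k$ gives the following well-known property \cite{CD,AP}:

\begin{fact}\label{F:W}
We have $W_2\le\theta_1$, and $W_{k+1}\le W_k-(1-\beta_k^2)d_k$ for $k\ge2$.
\end{fact}

Suppose, for a moment, that $\alpha\ge3$ and $x^*\in S$. Set $t_k=n_k/(\alpha-1)$ and $z_k=x_{k-1}+t_{k-1}v_k$, so that $t_0=1$ and $z_1=x_1$. For $u=(1-1/t_k)x_k+x^*/t_k$, we have $t_k(y_k-u)=z_k-x^*$ and $t_k(x_{k+1}-u)=z_{k+1}-x^*$. Multiply \eqref{E:descent} by $t_k^2$, and use the convexity of $\Theta$ and the inequality $t_{k-1}^2-t_k(t_k-1)\ge(\alpha-3)k/(\alpha-1)^2$. The outcome is the classical estimation \cite{CD,SBC,AP}
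\begin{equation}\label{E:classical}
t_k^2\theta_{k+1}+\tfrac12\|z_{k+1}-x^*\|^2+\frac{\alpha-3}{(\alpha-1)^2}\,k\theta_k\le t_{k-1}^2\theta_k+\tfrac12\|z_k-x^*\|^2.
\end{equation}
If $x_1\in B_R$, it yields $2t_{k-1}^2\theta_k+\|z_k-x^*\|^2\le R^2$ for all $k$. Since $x_k=(1-1/t_{k-1})x_{k-1}+z_k/t_{k-1}$ and $t_{k-1}\ge1$, the inclusion $x_{k-1}\in B_R$ then implies
$$\|x_k-x^*\|^2\le\Big(1-\frac1{t_{k-1}}\Big)R^2+\frac{R^2-2t_{k-1}^2\theta_k}{t_{k-1}}\le R^2-2\theta_k,$$
that is, $x_k\in B_R$. Moreover, $\prox_{\tau\Theta}$ increases neither $\Theta$ nor the distance to a minimizer. Together with Fact \ref{F:W}, this proves:

\begin{fact}\label{F:stable}
Every nonempty sublevel set of $\Theta$ is stable. If $\alpha\ge3$ and $S\ne\emptyset$, the sets $B_R$ are stable. If $\alpha>3$ and $S\ne\emptyset$, then $\sum_{k\ge2}k\theta_k<+\infty$.
\end{fact}

We return to the general case, and let the reference point move. Set
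$$h_k=k^2m_k=\min_{u\in\mathcal H}\big\{k^2\Theta(u)+\tfrac12\|x_k-u\|^2\big\},\qquad P_k=h_k-h_{k-1}-d_k.$$
Fix $k\ge2$, let $u=\prox_{k^2\Theta}(x_k)$ be the point where this minimum is attained, and write $\rho_j=\frac12\|x_j-u\|^2$. Since
$$\tfrac12\|y_k-u\|^2=(1+\beta_k)\rho_k-\beta_k\rho_{k-1}+\beta_k(1+\beta_k)d_k,$$
inequality \eqref{E:descent} becomes
$$\rho_{k+1}-(1+\beta_k)\rho_k+\beta_k\rho_{k-1}\le\Theta(u)-\theta_{k+1}+\beta_k(1+\beta_k)d_k.$$
Now, $h_k=k^2\Theta(u)+\rho_k$, whereas $h_{k\pm1}\le(k\pm1)^2\Theta(u)+\rho_{k\pm1}$. We also have $0\le\Theta(u)\le m_k$ and
$$(k+1)^2-(1+\beta_k)k^2+\beta_k(k-1)^2=1+\beta_k+2k(1-\beta_k)\le2+4\alpha.$$
Therefore,
$$h_{k+1}-(1+\beta_k)h_k+\beta_kh_{k-1}\le(4\alpha+3)m_k-\theta_{k+1}+\beta_k(1+\beta_k)d_k.$$
Adding $\beta_kd_k-d_{k+1}$ to both sides, we get
$$P_{k+1}-\beta_kP_k\le(4\alpha+3)m_k-W_{k+1}+\beta_k(2+\beta_k)d_k.$$
Since $\beta(2+\beta)\le\frac32(1+\beta)$ on $[0,1]$, Fact \ref{F:W} shows that
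$$\lambda\beta_k(2+\beta_k)d_k\le\alpha(1+\beta_k)d_k=n_k(1-\beta_k^2)d_k\le n_k(W_k-W_{k+1}).$$
We have established:

\begin{fact}\label{F:P}
For each $k\ge2$,
$$(n_k+\lambda)W_{k+1}-n_kW_k+\lambda(P_{k+1}-\beta_kP_k)\le\lambda(4\alpha+3)m_k.$$
\end{fact}

With the same point $u$, we have
$$h_{k-1}\le k^2\Theta(u)+\tfrac12\|x_k-u-v_k\|^2\le h_k+2\sqrt{h_kd_k}+d_k.$$
As $d_k\le W_k$, it follows that:

\begin{fact}\label{F:Plow}
For each $k\ge2$, $P_k\ge-2k\sqrt{m_kW_k}-2W_k$.
\end{fact}

Next, let $B$ be stable, and take $x\in B$ and $\tau>0$. The point $u=\prox_{\tau\Theta}(x)$ is in $B$, and $\xi=(x-u)/\tau$ belongs to $\partial\Theta(u)$. The subgradient inequality gives
\begin{equation}\label{E:prox}
\Theta(u)+\tau\|\xi\|^2\le\Theta(x).
\end{equation}
As $\tau\to\infty$, we have $\xi\to0$, and so $\Omega\ge0$. As $\tau\to0$, we have $u\to x$, and lower-semicontinuity gives $\Theta(x)\le\Omega(0)$. Finally, take $x=x_k$ and $\tau=\delta k^2$, with $\delta>0$. By \eqref{E:Omega} and \eqref{E:prox},
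$$m_k\le\Theta(u)+\tfrac12\delta^2k^2\|\xi\|^2\le\Omega(\delta k)+\tfrac32\delta^2k^2\|\xi\|^2\le\Omega(\delta k)+\tfrac32\delta\theta_k.$$

\begin{fact}\label{F:Omega}
Let $B$ be stable. The function $\Omega$ is nonnegative and nonincreasing, and $\Omega(0)=\sup_B\Theta$. If $x_1\in B$, then $m_k\le\Omega(\delta k)+2\delta W_k$ for all $\delta>0$ and $k\ge2$.
\end{fact}

The last estimation says that a sequence starting where the slope is small moves slowly. Let $\xi\in\partial\Theta(x_1)$, and write $\sigma=\|\xi\|$. For $k\ge2$, Fact \ref{F:W} and convexity give
\begin{equation}\label{E:slow}
\tfrac12\|v_k\|^2\le\theta_1-\theta_k\le\sigma\|x_k-x_1\|.
\end{equation}
If $\sigma=0$, the sequence is constant. Otherwise, define $\zeta_k\ge0$ by $\|x_k-x_1\|=\sigma\zeta_k^2$. By \eqref{E:slow} and the triangle inequality, $\zeta_k^2-\sqrt2\,\zeta_k\le\zeta_{k-1}^2$. The function $\zeta\mapsto\zeta^2-\sqrt2\,\zeta$ is increasing on $[1,\infty)$, and $k^2-\sqrt2\,k\ge(k-1)^2$ for $k\ge2$. Since $\zeta_1=0$, induction gives $\zeta_k\le k$. Going back to \eqref{E:slow}, we obtain:

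\begin{fact}\label{F:slow}
If $\xi\in\partial\Theta(x_1)$, then $\|x_k-x_1\|\le k^2\|\xi\|$ and $\theta_k\ge\theta_1-k^2\|\xi\|^2$ for all $k\ge1$.
\end{fact}

\subsection{From $o(k^{-2})$ to the exact order}

We now look for weights that make the inequality in Fact \ref{F:P} telescopic. Set $c_1=1$ and, for $k\ge2$,
$$c_k=\frac{n_{k-1}+\lambda}{n_k}\,c_{k-1},\qquad e_k=c_{k-1}-\beta_kc_k=\frac{(\alpha+1-\lambda)n_k+\alpha(\lambda-1)}{n_k^2}\,c_{k-1}.$$
Since $\alpha+1-\lambda>1$ and $n_k>\alpha$, we have $e_k>0$. Since $c_k/c_{k-1}=1+(\lambda-1)/k+\mathcal O(k^{-2})$, we also have
\begin{equation}\label{E:weights}
c_k\asymp k^{\lambda-1},\qquad e_k=\mathcal O(k^{\lambda-2}),\qquad e_{k+1}-e_k=\mathcal O(k^{\lambda-3}).
\end{equation}
The energy we use is
$$\mathcal E_k=n_kc_kW_k+\lambda c_{k-1}P_k+\lambda e_kh_{k-1},\qquad k\ge2.$$
Its positive part is denoted by $\mathcal E_k^+$. Until the end of the proof of part (i), the letter $C$ stands for constants that depend only on $\alpha$.

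\begin{lemma}\label{L:energy}
We have $\mathcal E_2\le CW_2$ and, for each $k\ge2$,
\begin{gather}
k^\lambda W_k\le C\big(\mathcal E_k^++k^\lambda m_k\big),\label{E:coercive}\\
\mathcal E_{k+1}^+\le\big(1+Ck^{-2}\big)\mathcal E_k^++Ck^{\lambda-1}m_k.\label{E:increase}
\end{gather}
\end{lemma}

\begin{proof}
Taking $u=x_2$ in the definitions of $h_1$ and $h_2$, we get $h_1\le W_2$ and $P_2\le h_2\le4W_2$. This proves the first assertion.

Next, use Fact \ref{F:Plow}, along with $e_kh_{k-1}\ge0$ and $n_kc_k=(n_{k-1}+\lambda)c_{k-1}$, to write
$$\mathcal E_k\ge c_{k-1}\Big[(n_{k-1}-\lambda)W_k-2\lambda k\sqrt{m_kW_k}\Big].$$
Here, $n_{k-1}-\lambda=k-2+\alpha/3\ge\mu k$, with $\mu=\min\{1,\alpha/6\}$. By Young's inequality,
$$\mathcal E_k\ge kc_{k-1}\Big[\frac\mu2W_k-\frac{2\lambda^2}{\mu}m_k\Big],$$
and \eqref{E:coercive} follows from \eqref{E:weights}.

Finally, the definitions of $c_k$, $e_k$ and $P_k$ give the identity
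\begin{align*}
\mathcal E_{k+1}-\mathcal E_k={}&c_k\Big[(n_k+\lambda)W_{k+1}-n_kW_k+\lambda(P_{k+1}-\beta_kP_k)\Big]\\
&+\lambda e_kd_k+\lambda(e_{k+1}-e_k)h_k.
\end{align*}
By Fact \ref{F:P} and \eqref{E:weights}, the right-hand side is at most $Ck^{\lambda-1}m_k+Ck^{\lambda-2}W_k$. Bounding the last term by \eqref{E:coercive}, we obtain \eqref{E:increase}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T:main}.} (i) Let $Y_k=W_2+\sum_{j=2}^kj^{\lambda-1}m_j$. The product $\prod_k(1+Ck^{-2})$ converges, so Lemma \ref{L:energy} gives $\mathcal E_j^+\le CY_k$ for $2\le j\le k$. We sum \eqref{E:coercive} over these indices. Since $(W_j)$ is nonincreasing,
$$W_k\sum_{j=2}^kj^\lambda\le\sum_{j=2}^kj^\lambda W_j\le CkY_k+C\sum_{j=2}^kj^\lambda m_j\le CkY_k.$$
Hence $k^\lambda W_k\le CY_k$, as claimed.

(ii) The lower bound follows from Fact \ref{F:slow}, by taking the supremum over $x_1\in B$ and $\xi\in\partial\Theta(x_1)$. For the upper bound, fix $x_1\in B$ and $k\ge2$, and set
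$$M=\max_{0\le j\le k}(j+1)^r\Omega(j),\qquad U=\max_{2\le j\le k}j^rW_j.$$
Let $0<\delta\le1$. By Facts \ref{F:W} and \ref{F:Omega}, we have $W_2\le\Omega(0)\le M$ and, for $2\le j\le k$,
$$m_j\le\Omega(\lfloor\delta j\rfloor)+2\delta W_j\le\big(\delta^{-r}M+2\delta U\big)j^{-r}.$$
Insert this in (i), written at an index $i\le k$. Because $r<\lambda$, the sum $\sum_{j=2}^ij^{\lambda-r-1}$ is at most a constant times $i^{\lambda-r}$. Taking the maximum over $i$, we find
$$U\le C_1\big(\delta^{-r}M+\delta U\big),$$
where $C_1\ge1$ depends only on $\alpha$ and $r$. The choice $\delta=1/(2C_1)$ gives $k^rW_k\le U\le(2C_1)^{r+1}M$.\hfill$\blacksquare$

\begin{remark}\label{R:AP}
Let $\alpha>3$ and $S\ne\emptyset$. Since $m_j\le\theta_j$, part (i) gives
$$k^2W_k\le Ck^{2-\lambda}W_2+C\sum_{j=2}^k\Big(\frac jk\Big)^{\lambda-2}j\theta_j.$$
Here $\lambda>2$, so the right-hand side tends to $0$, by Fact \ref{F:stable} and dominated convergence. This is \eqref{E:AP}.
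\end{remark}

\begin{corollary}\label{C:order}
Let $B$ be stable, let $0<r<2\alpha/3$, and let $(\varphi_k)$ be a positive sequence such that $k^r\varphi_k$ is nondecreasing. Let $A_k$ denote either $\sup_{x_1\in B}\theta(x_k)$ or $\sup_{x_1\in B}W_k$.
\begin{itemize}
\item[(a)] $A_k=\mathcal O(\varphi_k)$ if, and only if, $\Omega(k)=\mathcal O(\varphi_k)$. When $k^r\varphi_k\to\infty$, the same is true with $o$ in place of $\mathcal O$.
\item[(b)] If $\Omega(k)\asymp\varphi_k$, then $A_k\asymp\varphi_k$.
\item[(c)] In every case, either $A_k=\mathcal O(k^{-r})$, or $\Omega(k)\le A_k\le C\,\Omega(k)$ for infinitely many $k$, with $C$ depending only on $\alpha$ and $r$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $M_k=\max_{0\le j\le k}(j+1)^r\Omega(j)$, so that $\Omega(k)\le A_k\le Ck^{-r}M_k$. If $\Omega(j)\le\varepsilon\varphi_j$ for all $j>J$, then $M_k\le M_J+2^r\varepsilon k^r\varphi_k$. This gives (a) and (b). For (c), either $(M_k)$ is bounded, or $M_k=(k+1)^r\Omega(k)$ infinitely often.
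\end{proof}

\begin{corollary}\label{C:uniform}
Let $\alpha>3$, and let $B$ be stable. The following are equivalent:
\begin{itemize}
\item[(a)] $k^2\theta(x_k)\to0$ and $k\|x_k-x_{k-1}\|\to0$, uniformly for $x_1\in B$;
\item[(b)] $k^2\Omega(k)\to0$;
\item[(c)] for each $\varepsilon>0$, there is $\eta>0$ such that $\theta(x)\le\varepsilon\|\xi\|$ whenever $x\in B$, $\xi\in\partial\Theta(x)$ and $\|\xi\|\le\eta$.
\end{itemize}
These properties hold if $S\ne\emptyset$ and $B$ is compact. In particular, they hold on every $B_R$ if $\mathcal H$ is finite-dimensional.
\end{corollary}

\begin{proof}
The equivalence of (a) and (b) is Corollary \ref{C:order}, with $\varphi_k=k^{-2}$ and $2<r<\lambda$.

Assume (b). Since $\Omega$ is monotone, $\Omega(t)\le\varepsilon^2/(4t^2)$ for all large real $t$. For such $t$, we have $\Theta(x)\le\varepsilon^2/(4t^2)+t^2\|\xi\|^2$. We get (c) by taking $t^2=\varepsilon/(2\|\xi\|)$, or by letting $t\to\infty$ if $\xi=0$.

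Assume (c). If $\Theta(x)-k^2\|\xi\|^2>0$, then $\|\xi\|^2\le\Omega(0)/k^2$. So, for large $k$, we have $\Omega(k)\le\sup_{\sigma\ge0}(\varepsilon\sigma-k^2\sigma^2)=\varepsilon^2/(4k^2)$, which is (b).

Finally, let $S\neq\emptyset$ and let $B$ be compact. If (c) fails, there are $\varepsilon>0$, $u_n\in B$ and $\xi_n\in\partial\Theta(u_n)$, with $\xi_n\to0$ and
$$\varepsilon\|\xi_n\|<\Theta(u_n)\le\|\xi_n\|\dist(u_n,S).$$
Thus $\dist(u_n,S)>\varepsilon$ and $\Theta(u_n)\to0$. This is impossible, since every cluster point of $(u_n)$ is then a minimizer.
\end{proof}

In infinite dimension, uniformity may be lost. Indeed, (c) fails on $B_R$ for a convex quadratic form having positive eigenvalues that tend to $0$.

\begin{remark}[Examples]\label{R:examples}
Let $\alpha>3$, and let $B=\{\theta\le\ell\}$, with $\ell>0$ small. Suppose that, on $B\setminus S$, the function $\theta$ is differentiable and takes every value in $(0,\ell]$. Suppose also that $\|\nabla\theta\|$ is comparable there to $\theta\,(\ln(1/\theta))^b$, for some $b\in\R$. The expression in \eqref{E:Omega} can then be positive only if $\theta(x)\le Ct^{-2}(\ln t)^{-2b}$. It is at least $\theta(x)/2$ if $\theta(x)=ct^{-2}(\ln t)^{-2b}$, with $c$ small and $t$ large. By Corollary \ref{C:order},
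$$\sup_{x_1\in B}\theta(x_k)\asymp\Omega(k)\asymp\frac1{k^2(\ln k)^{2b}}.$$
This applies to the following objectives, for any admissible splitting $\Theta=\Psi+\Phi$.
\begin{itemize}
\item If $\Theta(x)=\exp(-\|x\|^{-a})$ near $0$, with $a>0$, then $b=1+1/a$. No growth condition of power type holds.
\item If $\mathcal H=\R$ and $\Theta(x)=\exp(-x^a)$ for large $x$, with $a>1$, then $b=1-1/a$. The rate is $o(k^{-2})$, although $S=\emptyset$.
\item Let $\Theta(x)=\sum_{i=1}^N\psi(\langle a_i,x\rangle)$, where $\psi(t)=\ln(1+e^{-t})$, and suppose that some $w$ satisfies $\langle a_i,w\rangle>0$ for all $i$. Since $-\psi'=1-e^{-\psi}$, both $-\langle\nabla\Theta,w\rangle$ and $\|\nabla\Theta\|$ are comparable to $\Theta$ on $B$. Hence $b=0$, and the order is $k^{-2}$. The usual argument, with a fixed reference point of norm about $\ln k$, gives only $\mathcal O(k^{-2}(\ln k)^2)$.
\end{itemize}
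\end{remark}

\begin{remark}[Velocities]
In these examples, the order of the bound on the velocities cannot be improved either. More generally, suppose that $\Omega(k)>0$ and $\sup_{x_1\in B}\theta_{Nk}\le\Omega(k)/4$, for some integer $N$ and all large $k$. Choose $x_1\in B$ and $\xi\in\partial\Theta(x_1)$ with $\theta_1-k^2\|\xi\|^2\ge\Omega(k)/2$. Convexity gives $\|\xi\|\|x_{Nk}-x_1\|\ge\theta_1/2$, while Fact \ref{F:slow} gives $\|\xi\|\|x_{\lfloor k/2\rfloor}-x_1\|\le\theta_1/4$. Therefore,
$$\|x_{Nk}-x_{\lfloor k/2\rfloor}\|\ge\frac{\theta_1}{4\|\xi\|}\ge\frac{k\sqrt{\theta_1}}4,$$
and $\|v_j\|^2\ge\Omega(k)/(32N^2)$ for some $j\in(k/2,Nk]$.
\end{remark}

\subsection{Length and convergence of the sequence}

The estimation $\|v_k\|=o(k^{-1})$ falls short of summability, and the iterates may fail to converge strongly when $\alpha>3$ \cite{BaT}. Theorem \ref{T:main} tells us exactly when $\sqrt{W_k}$ has a uniform summable bound. For subgradient flows, characterizations of this kind are due to Bolte, Daniilidis, Ley and Mazet \cite{BDLM}.

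\begin{Theorem}\label{T:length}
Under the hypotheses of Theorem \ref{T:main}, let $\alpha>3$, and let $B$ be a stable set with $\ell=\sup_B\theta>0$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_{k\ge2}\sup_{x_1\in B}\sqrt{W_k}<+\infty$;
\item[(b)] $\sum_{k\ge0}\sqrt{\Omega(k)}<+\infty$;
\item[(c)] $\Theta$ satisfies a Kurdyka-\L ojasiewicz inequality on $B$: there is a positive, nonincreasing and integrable function $\kappa$ on $(0,\ell]$ such that $\kappa(\theta(x))\|\xi\|\ge1$ for all $x\in B\setminus S$ and $\xi\in\partial\Theta(x)$.
\end{itemize}
In that case, every sequence starting in $B$ has finite length, and converges strongly to a point in $S$.
\end{Theorem}

\begin{proof}
The lower bound in Theorem \ref{T:main} shows that (a) implies (b). For the converse, take $2<r<\lambda$. Since $\Omega$ is nonincreasing,
$$(j+1)^{r/2}\sqrt{\Omega(j)}\le C\sum_{i=0}^j(i+1)^{r/2-1}\sqrt{\Omega(i)}.$$
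By Theorem \ref{T:main}, $\sup_{x_1\in B}\sqrt{W_k}\le Ck^{-r/2}\sum_{i=0}^k(i+1)^{r/2-1}\sqrt{\Omega(i)}$. Summing over $k$ and exchanging the sums, we obtain (a), because $r/2>1$.

Now, let $N(\varepsilon)$ be the number of integers $k\ge0$ with $\Omega(k)>\varepsilon$. Then
\begin{equation}\label{E:layer}
\sum_{k\ge0}\sqrt{\Omega(k)}=\int_0^\ell\frac{N(\varepsilon)}{2\sqrt\varepsilon}\,d\varepsilon.
\end{equation}
If (b) holds, the function $\kappa(\varepsilon)=N(\varepsilon/2)\sqrt{2/\varepsilon}$ is positive, nonincreasing and integrable. Given $x$ and $\xi$ as in (c), the integer $k=N(\Theta(x)/2)$ satisfies $\Omega(k)\le\Theta(x)/2$. Hence $\Theta(x)/2\le k^2\|\xi\|^2$, which is the inequality in (c).

Conversely, assume (c), and let $\Omega(k)>\varepsilon$. There are $x\in B$ and $\xi\in\partial\Theta(x)$ such that the value $y=\Theta(x)$ exceeds both $\varepsilon$ and $k^2\|\xi\|^2$. So,
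$$k\le\sqrt y\,\kappa(y)\le2\int_{y/2}^y\frac{\kappa(t)}{\sqrt t}\,dt,\qquad\hbox{whence}\qquad N(\varepsilon)\le1+2\int_{\varepsilon/2}^\ell\frac{\kappa(t)}{\sqrt t}\,dt.$$
By Fubini's Theorem, the integral in \eqref{E:layer} is at most $\sqrt\ell+2\sqrt2\int_0^\ell\kappa$, and (b) holds.

Finally, (a) gives $\sum\|v_k\|<+\infty$ and $\theta_k\to0$. The limit of $(x_k)$ is a minimizer, by lower-semicontinuity.
\end{proof}

\subsection{Optimality of the range of exponents}

If $\Omega(k)=\mathcal O(k^{-2\alpha/3})$ and $r\ge2\alpha/3$, the maximum in Theorem \ref{T:main}(ii) is $\mathcal O(k^{-2\alpha/3})$. The following example therefore shows that the restriction $r<2\alpha/3$ cannot be relaxed.

\begin{Theorem}\label{T:optimal}
Let $\alpha>3$, $s=1$, $\Phi=0$ and $\mathcal H=L^2(\R)\times\R$. There is a continuous convex function $\Psi:\mathcal H\to\R$, with $S=\{0\}$, such that $\Omega(k)=\mathcal O(k^{-2\alpha/3})$ on every stable set, while some sequence $(X_k)$ generated by \eqref{E:algo} satisfies
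$$\theta(X_k)\sim k^{-2\alpha/3}(\ln k)^{\alpha/3}.$$
\end{Theorem}

We prescribe the iterates first, and then recover the function by convex interpolation, as is done in \cite{THG,Yang}. The iterates follow a curve that keeps turning toward new directions, an idea used in \cite{Hun,BaT} to rule out strong convergence.

\begin{proof}
{\it Step 1: the curve.} Choose $\psi\in C_c^\infty(\R)$ with $\|\psi\|_{L^2}=\|\psi'\|_{L^2}=1$, supported in an interval of length $\ell$. Let $e(\tau)=\psi(\cdot-\tau)\in L^2(\R)$. This curve is smooth, with bounded derivatives of every order. It satisfies $\|e\|=\|e'\|=1$ and $\langle e,e'\rangle=0$, and $e(\tau)\perp e(\tau')$ if $|\tau-\tau'|\ge\ell$.

Set $q=\alpha/3>1$ and $b=\sqrt{q^2-1}$. For $t\ge2$, define
$$a(t)=\frac{(\ln t)^{(q-1)/2}}{b\,t^{q-1}},\qquad\phi(t)=\frac{2b}3(\ln t)^{3/2},\qquad x(t)=a(t)\,e(\phi(t)),$$
and write
$$\omega(t)=\phi'(t)=\frac{b\sqrt{\ln t}}t,\qquad V(t)=a(t)^2\omega(t)^2=\frac{(\ln t)^q}{t^{2q}}.$$
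A subscript $k$ denotes evaluation at $t=k$. Put $x_0=x_1=0$, $v_k=x_k-x_{k-1}$, and $g_k=\beta_{k-1}v_{k-1}-v_k$ for $k\ge2$.

Since $\omega\to0$ and $t\omega\to\infty$, we have $x^{(i)}=a\omega^i\big(e^{(i)}(\phi)+o(1)\big)$ for $i=1,2,3$. Taylor's formula gives
\begin{equation}\label{E:taylor}
v_k=x'(k)+\mathcal O(a_k\omega_k^2),\qquad g_k=-x''(k)-\frac\alpha kx'(k)+\mathcal O(a_k\omega_k^3).
\end{equation}
Moreover, $g_k-g_{k+1}$ is the sum of a third difference of $x$ and of the term $(1-\beta_k)v_k-(1-\beta_{k-1})v_{k-1}=\mathcal O(a_k\omega_k^2/k)$. Thus,
\begin{equation}\label{E:leading}
\begin{gathered}
v_k=a_k\omega_k\big(e'(\phi_k)+o(1)\big),\qquad g_k=-a_k\omega_k^2\big(e''(\phi_k)+o(1)\big),\\
g_{k+1}-g_k=-a_k\omega_k^3\big(e'''(\phi_k)+o(1)\big).
\end{gathered}
\end{equation}

{\it Step 2: the values.} Define
$$f_k=-\tfrac12\|v_k\|^2+\tfrac12\sum_{i\ge k}\Big[(1-\beta_i^2)\|v_i\|^2+\|g_{i+1}\|^2\Big].$$
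Since $\beta_kv_k=v_{k+1}+g_{k+1}$, we have
\begin{equation}\label{E:fdiff}
f_{k+1}-f_k=\langle g_{k+1},v_{k+1}\rangle.
\end{equation}
Notice that $\|x'\|^2=V+a'^2$, $\langle x',x\rangle=aa'$ and $\langle x'',x\rangle=aa''-V$. Also, $a'\sim(1-q)a/t$, $a''\sim q(q-1)a/t^2$ and $a^2/t^2=V/(b^2\ln t)$. As $\omega_k=o(1/\ln k)$, we deduce from \eqref{E:taylor} that
$$\|v_k\|^2=V_k\Big(1+\frac{(q-1)^2+o(1)}{b^2\ln k}\Big),\qquad\langle g_k,x_k\rangle=V_k\Big(1+\frac{2q(q-1)+o(1)}{b^2\ln k}\Big).$$
In the series defining $f_k$, we have $\frac12(1-\beta_i^2)=3q/i+\mathcal O(i^{-2})$ and $\|g_{i+1}\|^2=\mathcal O(V_i\,i^{-2}\ln i)$. Comparing with an integral, and integrating by parts, we find
$$\sum_{i\ge k}\frac{V_i}i=\frac{V_k}{2q}\Big(1+\frac{1+o(1)}{2\ln k}\Big),\qquad\sum_{i\ge k}\frac{V_i}{i\ln i}\sim\frac{V_k}{2q\ln k}.$$
It follows that
$$f_k=V_k\Big(1+\frac{(q-1)^2/b^2+3/4+o(1)}{\ln k}\Big).$$
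Since $2q(q-1)-(q-1)^2=b^2$, we conclude that
\begin{equation}\label{E:gap}
f_k\sim V_k\qquad\hbox{and}\qquad\langle g_k,x_k\rangle-f_k\sim\frac{V_k}{4\ln k}.
\end{equation}

{\it Step 3: convexity.} We claim that there is $K\ge3$ such that
$$D_{jk}:=f_j-f_k-\langle g_k,x_j-x_k\rangle\ge0\qquad\hbox{for all }j,k\ge K.$$
Fix $\delta\in(0,1)$ such that $\langle e''(\tau),e''(\tau')\rangle\ge\frac12\|\psi''\|_{L^2}^2$ whenever $|\tau-\tau'|\le\delta$. We distinguish three cases. In each of them, the terms $o(1)$ are uniform as $\min\{j,k\}\to\infty$.

Suppose that $|\phi_j-\phi_k|\le\delta$. By \eqref{E:fdiff}, $D_{jk}$ equals $\sum_{i=k+1}^j\langle g_i-g_k,v_i\rangle$ if $j\ge k$, and $\sum_{i=j+1}^k\langle g_k-g_i,v_i\rangle$ if $j<k$. It is thus a sum of terms $\langle g_{l+1}-g_l,v_i\rangle$, with $l$ and $i$ between $j$ and $k$. By \eqref{E:leading} and an integration by parts,
$$\langle g_{l+1}-g_l,v_i\rangle=a_l\omega_l^3a_i\omega_i\big(\langle e''(\phi_l),e''(\phi_i)\rangle+o(1)\big),$$
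which is positive for large indices.

Suppose that $\delta\le|\phi_j-\phi_k|\le\ell+1$. Then $j/k\to1$, so that $a_j/a_k\to1$ and, by \eqref{E:gap}, $f_j-f_k=o(V_k)$. Using \eqref{E:leading} and integrating by parts, we get
$$D_{jk}=V_k\big(\langle e''(\phi_k),e(\phi_j)-e(\phi_k)\rangle+o(1)\big)=V_k\big(\tfrac12\|e'(\phi_j)-e'(\phi_k)\|^2+o(1)\big).$$
The last norm is a continuous function of $\phi_j-\phi_k$. It vanishes only at $0$, because $\psi'$ is not periodic. Hence it is bounded away from zero in the present range.

Suppose, finally, that $|\phi_j-\phi_k|\ge\ell+1$. The vector $g_k$ is a linear combination of $x_{k-2}$, $x_{k-1}$ and $x_k$, so it is orthogonal to $x_j$ for large $k$. Then $D_{jk}=f_j+(\langle g_k,x_k\rangle-f_k)$, which is positive by \eqref{E:gap}. The claim is proved.

{\it Step 4: the first iterations.} We use the additional coordinate to deal with the indices below $K$. Set $\gamma_k=K-k$ for $2\le k\le K$. Define real numbers $w_0=w_1,w_2,\dots,w_K$ by
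\begin{equation}\label{E:w}
w_k+\gamma_k=w_{k-1}+\beta_{k-1}(w_{k-1}-w_{k-2}),
\end{equation}
with $w_1$ chosen so that $w_K=0$. By induction, $w_1>w_2>\dots>w_K$. For $k>K$, put $w_k=0$, and let \eqref{E:w} define $\gamma_k$. Thus $\gamma_{K+1}<0$, and $\gamma_k=0$ for $k>K+1$.

Let $\chi$ be a strictly convex $C^1$ function on $\R$ with $\chi(0)=0$ and $\chi'(w_k)=\gamma_k$ for $2\le k\le K$. In particular, $\chi>0$ on $(0,\infty)$. The numbers
$$D'_{jk}=\chi(w_j)-\chi(w_k)-\gamma_k(w_j-w_k),\qquad j,k\ge2,$$
take finitely many values. They vanish if $j,k\ge K$, and are positive if $j\ne k$ and $\min\{j,k\}<K$. Redefine $f_k=0$ for $2\le k<K$. The numbers $D_{jk}$ are bounded, so there is $M>0$ such that $D_{jk}+M^2D'_{jk}\ge0$ for all $j,k\ge2$. In terms of
$$X_k=(x_k,Mw_k),\qquad G_k=(g_k,M\gamma_k),\qquad F_k=f_k+M^2\chi(w_k)>0,$$
this reads
\begin{equation}\label{E:interpolation}
F_j\ge F_k+\langle G_k,X_j-X_k\rangle\qquad\hbox{for all }j,k\ge2.
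\end{equation}

{\it Step 5: the function.} Let $p=2q/(q-1)$, so that $a^p=b^{-p}V$. By \eqref{E:gap}, there is $c>0$ with $c\|X_k\|^p\le F_k$ for all $k\ge2$. Define
$$\Psi(X)=\max\Big\{c\|X\|^p,\ \sup_{k\ge2}\big[F_k+\langle G_k,X-X_k\rangle\big]\Big\}.$$
This function is convex, and it is continuous because $(F_k)$, $(G_k)$ and $(X_k)$ are bounded. By \eqref{E:interpolation}, $\Psi(X_k)=F_k$ and $G_k\in\partial\Psi(X_k)$. Letting $k\to\infty$, we get $\Psi(0)=0$, and so $S=\{0\}$. By construction, $X_0=X_1$ and
$$X_k+G_k=X_{k-1}+\beta_{k-1}(X_{k-1}-X_{k-2})\qquad\hbox{for all }k\ge2.$$
This means that $(X_k)$ is generated by \eqref{E:algo}. Its values satisfy $F_k\sim k^{-2q}(\ln k)^q$, as announced.

It remains to estimate $\Omega$. If $\xi\in\partial\Psi(X)$, then $\Psi(X)\le\|\xi\|\|X\|\le\|\xi\|(\Psi(X)/c)^{1/p}$, whence $\|\xi\|^2\ge c^{2/p}\Psi(X)^{1+1/q}$. So, $\Psi(X)-k^2\|\xi\|^2$ can be positive only if $\Psi(X)\le c^{-2q/p}k^{-2q}$. Therefore, $\Omega(k)=\mathcal O(k^{-2q})$.
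\end{proof}

\begin{thebibliography}{99}

\bibitem{AAD} {\sc V. Apidopoulos, J.-F. Aujol, C. Dossal}, {\it Convergence rate of inertial forward-backward algorithm beyond Nesterov's rule}, Math. Program., 180 (2020), pp. 137--156.

\bibitem{AADR} {\sc V. Apidopoulos, J.-F. Aujol, C. Dossal, A. Rondepierre}, {\it Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions}, Math. Program., 187 (2021), pp. 151--193.

\bibitem{ACPR} {\sc H. Attouch, Z. Chbani, J. Peypouquet, P. Redont}, {\it Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity}, Math. Program., 168 (2018), pp. 123--175.

\bibitem{ACR} {\sc H. Attouch, Z. Chbani, H. Riahi}, {\it Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$}, ESAIM Control Optim. Calc. Var., 25 (2019), article 2.

\bibitem{AP} {\sc H. Attouch, J. Peypouquet}, {\it The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), pp. 1824--1834.

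\bibitem{ADLR} {\sc J.-F. Aujol, C. Dossal, H. Labarri\`ere, A. Rondepierre}, {\it Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions}, arXiv:2407.17063.

\bibitem{ADR} {\sc J.-F. Aujol, C. Dossal, A. Rondepierre}, {\it Optimal convergence rates for Nesterov acceleration}, SIAM J. Optim., 29 (2019), pp. 3131--3153.

\bibitem{BC} {\sc H.H. Bauschke, P.L. Combettes}, {\it Convex analysis and monotone operator theory in Hilbert spaces}, 2nd edition, Springer, 2017.

\bibitem{BaT} {\sc H.H. Bauschke, T.T. Tung}, {\it FISTA converges only weakly}, arXiv:2612.10287.

\bibitem{BT} {\sc A. Beck, M. Teboulle}, {\it A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp. 183--202.

\bibitem{BDLM} {\sc J. Bolte, A. Daniilidis, O. Ley, L. Mazet}, {\it Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp. 3319--3363.

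\bibitem{BDES} {\sc R.I. Bo\c t, G. Dong, P. Elbau, O. Scherzer}, {\it Convergence rates of first and higher order dynamics for solving linear ill-posed problems}, arXiv:1812.09343.

\bibitem{BFN} {\sc R.I. Bo\c t, J. Fadili, D.-K. Nguyen}, {\it The iterates of Nesterov's accelerated algorithm converge in the critical regimes}, arXiv:2510.22715.

\bibitem{CD} {\sc A. Chambolle, C. Dossal}, {\it On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp. 968--982.

\bibitem{Hun} {\sc H.S. Hundal}, {\it An alternating projection that does not converge in norm}, Nonlinear Anal., 57 (2004), pp. 35--61.

\bibitem{JR} {\sc U. Jang, E.K. Ryu}, {\it Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof}, arXiv:2510.23513.

\bibitem{Kin} {\sc S. Kindermann}, {\it Optimal-order convergence of Nesterov acceleration for linear ill-posed problems}, arXiv:2101.08168.

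\bibitem{Nes} {\sc Y. Nesterov}, {\it A method of solving a convex programming problem with convergence rate $\mathcal O(1/k^2)$}, Soviet Math. Dokl., 27 (1983), pp. 372--376.

\bibitem{RW} {\sc M. R\"ockner, F.-Y. Wang}, {\it Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups}, J. Funct. Anal., 185 (2001), pp. 564--603.

\bibitem{SBC} {\sc W. Su, S. Boyd, E.J. Cand\`es}, {\it A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res., 17 (2016), No. 153, pp. 1--43.

\bibitem{THG} {\sc A.B. Taylor, J.M. Hendrickx, F. Glineur}, {\it Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp. 307--345.

\bibitem{Yang} {\sc Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu}, {\it No universal remainder rate for Chambolle--Dossal acceleration}, arXiv:2609.31557.

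\end{thebibliography}
\end{document}
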